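# Separating Shortcut Transition from Average Shortcut Correlation in a Multi-Family Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-shortcut model of Li (2026), the training families affect ridge-logistic ERM only through their average shortcut correlation. We determine how much this average still guarantees when there are $k$ shortcuts, conditionally independent within each of $m\ge2$ training families. If the invariant coordinate is deterministic, the average correlation needed to override it has infimum exactly $1/k$ for $k\ge2$, whatever $m$ is. Under any fixed amount of invariant noise, this threshold becomes $\Theta(k^{-(m-1)})$ for fixed $m$. An explicit chain of families attains that order and produces error one on a held-out family. A correlation inequality for mixtures of product distributions shows that no example does better. If every family has weight at least $a$, the threshold is $\Theta(\max\{k^{-(m-1)},a/k\})$.

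## 1 Introduction

A shortcut that is almost uncorrelated with the label in the pooled training data looks harmless. Li (2026) gives a model in which this reading is exact. It has one invariant coordinate with label correlation $\gamma$ and one shortcut with family-averaged correlation $\bar\rho$. Ridge-logistic ERM keeps the invariant rule when $\gamma=1$ and $0<\bar\rho<1$, and it adopts the shortcut rule exactly when $\bar\rho>\gamma$. The number of families plays no role. That paper leaves richer family structure open.

Earlier work bears on this question from two sides. On the learning side, Tsipras et al. (2019) show that $k$ independent Gaussian features with correlation of order $k^{-1/2}$ can displace a strong noisy feature. Nagarajan et al. (2021) exhibit failures with a perfect invariant feature, and Chen et al. (2022) prove an ERM lower bound with Gaussian spurious features in several environments. Serrano et al. (2023) observe that bias survives reweighting that reduces thousands of single-feature correlations. On the complexity side, a low-weight threshold function must correlate with one of its inputs (Hajnal et al., 1993), while some threshold functions need weights $k^{(1/2-o(1))k}$ (Håstad, 1994; Alon and Vũ, 1997). These results point to thresholds of $k^{-1/2}$ for one family and about $k^{-k/2}$ for arbitrarily many. We know of no earlier result that determines the threshold in between.

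We find its exact order for every fixed number of families. Theorem 1 shows that the deterministic guarantee extends with no dependence on $m$. Theorem 2 shows that the noisy guarantee loses a factor of $k$ with each family beyond the second. Theorem 3 gives the extremal example and its held-out failure. Theorem 4 is the inequality that proves the example optimal. All proofs are in the appendices.

## 2 Model and Main Results

**Multi-shortcut family model.** Let $Y$ be a uniform sign and let $A$ be a sign with mean $\gamma\in(0,1]$. A family $e$ is a vector $\rho_e\in[-1,1]^k$. In that family, $B\in\{-1,+1\}^k$ has independent coordinates and mean $\rho_e$. Training draws a family $E$ with probabilities $\alpha_e$, and $Y$, $A$, $(E,B)$ are independent. The learner observes
$$Z=YA,\qquad S=YB.$$
Write $\bar\rho=\sum_e\alpha_e\rho_e$. With $\ell(t)=\log(1+e^{-t})$ and $\lambda>0$, let $(\hat w_Z,\hat w)\in\mathbb R\times\mathbb R^k$ minimize
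$$\mathbb E\,\ell(w_ZA+w\cdot B)+\frac\lambda2\bigl(w_Z^2+\|w\|_2^2\bigr).$$
The classifier is $\operatorname{sign}(\hat w_ZZ+\hat w\cdot S)$. The case $k=1$ is Li's model.

**Transition threshold.** Define the *override rate*
$$D_\lambda=\mathbb P_{\rm train}\bigl(|\hat w\cdot S|>|\hat w_Z|\bigr).$$
This is the probability that the shortcuts decide the prediction regardless of $Z$.

Let $\tau_\gamma(k,m,a)$ be the infimum of $\|\bar\rho\|_\infty$ over mixtures of at most $m$ families, each of weight at least $a$, that have $D_\lambda\ge1/2$ for some $\lambda>0$. Put $\tau_\gamma(k,m)=\tau_\gamma(k,m,0)$. Correlations below this threshold rule out a transition at every penalty. In this notation, Li's sign boundary gives $\tau_\gamma(1,m)=\gamma$ for all $m$ and all $\gamma<1$.

**Theorem 1 (Deterministic threshold).** *Let $\gamma=1$. For every mixture and every $\lambda>0$, we have $\hat w_Z>0$ and*
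$$\|\hat w\|_1\le k\|\bar\rho\|_\infty\,\hat w_Z .$$
*Thus $\|\bar\rho\|_\infty<1/k$ gives zero error on every family. Moreover, $\tau_1(k,m)=1/k$ for all $k,m\ge2$.*

**Adding invariant noise.** When $\gamma<1$, the invariant coordinate alone cannot drive the loss to zero. An accurate combination of shortcuts then wins at small penalties, even if it needs very large weights.

**Theorem 2 (Noisy threshold).** *Fix $0<\gamma<1$. There is $C=C(\gamma)$ such that, for all $k\ge1$ and $m\ge2$,*
$$\Bigl(\frac1{C\sqrt m\,k}\Bigr)^{m-1}\le\tau_\gamma(k,m)\le\Bigl(\frac{Cm^2}{k}\Bigr)^{m-1}.$$
*For $0\le a\le1/2$, with constants depending only on $\gamma$ and $m$,*
$$\tau_\gamma(k,m,a)=\Theta\Bigl(\max\Bigl\{k^{-(m-1)},\frac ak\Bigr\}\Bigr).$$

Appendix B treats the two endpoints. It shows that $\tau_\gamma(k,1)=\Theta(k^{-1/2})$, and that $\tau_\gamma(k,m)=k^{-(1/2+o(1))k}$ for $m\ge k$. For large $k$, the combined bounds give $\tau_\gamma(k,m)=k^{-\Theta(\min\{m,k\})}$ uniformly in $m$.

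**The extremal chain.** The example gives every family except one its own block of shortcuts. In that family, rare sign changes inside the block make the label recoverable. They add a correlation of order $1/k$ times the family's weight. A further family, lighter by a factor of order $k$, cancels this correlation exactly and uses the next block in turn. Only the last block retains any correlation.

**Theorem 3 (Failure at the threshold).** *Fix $0<\gamma<1$ and $0<\xi<1/4$. There is $C=C(\gamma,\xi)$ such that, whenever $m\ge2$ and $k\ge Cm^2$, some mixture of $m$ families satisfies*
$$0\le\bar\rho_i\le(Cm^2/k)^{m-1}\quad\text{for all }i$$
*and has the following properties for all sufficiently small $\lambda$.*

1. *The override rate is at least $1-\xi$, and the training error is at most $\xi$.*
2. *The error equals $1$ on a held-out family whose correlations are all within $Cm^2/k$ of those of a training family of weight at least $3/8$.*

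The invariant rule has error $(1-\gamma)/2$ on that held-out family. A single training family with the same vector $\bar\rho$ has override rate $O(\|\bar\rho\|_2)$ at every penalty (Appendix B). So even the full vector of average correlations does not determine whether a transition occurs.

**Why the chain is optimal.** Define the *hinge advantage* of the shortcuts,
$$\Delta=\max_w\mathbb E\min(w\cdot B,1)=1-\min_w\mathbb E(1-w\cdot B)_+ .$$
The extrema are attained because this is a bounded linear program. We show that a transition requires either a correlation of order $1/k$ or a constant hinge advantage. The next theorem handles the second case.

**Theorem 4 (Correlation inequality for product mixtures).** *Let $B$ follow a mixture of $m$ product distributions on $\{-1,+1\}^k$ with $\Delta\ge\delta>0$, and put $L=\lceil96/\delta^2\rceil$. If $0<a\le1$ and at most $r$ components have weight below $a$, then*
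$$\|\mathbb EB\|_\infty\ge\frac{a}{5\,m^{m/2+1}(Lk)^{r+1}}.$$

The component means may lie arbitrarily close to $\pm1$. The proof replaces each component, which can have $2^k$ support points, by one linear constraint with small denominators.

## 3 Synthetic Checks

The following check uses closed forms only.

**Three families.** Take one anchor shortcut $B_0$ and two blocks of $n$ shortcuts, with these correlations.

| Family | Weight | Anchor | Block 1 | Block 2 |
|---|---|---|---|---|
| 0 | $(1-p)/2$ | $+1$ | $+1$ | $-1$ |
| 1 | $1/2$ | $-1$ | $-1+2p$ | $+1$ |
| 2 | $p/2$ | $+1$ | $-1$ | $-1+2p$ |
| Average | | $0$ | $0$ | $p^2$ |

Consider the linear score
$$B_0+\sum_{i\in\text{block }1}(B_i-B_0)+n\sum_{i\in\text{block }2}(B_i+B_0).$$
In the three families it equals $1$, $\,2N-1$ and $1+2n(N-1)$, where $N\sim\mathrm{Bin}(n,p)$. Its hinge loss is therefore $(1+np)(1-p)^n$.

**The two regimes on one mixture.** Set $n=10^4$ and $p=0.002$. Then $\|\bar\rho\|_\infty=4\cdot10^{-6}<1/k$, and the hinge loss is below $4.4\cdot10^{-8}$.

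For $\gamma=1$, Theorem 1 gives the invariant rule at every penalty. For $\gamma=0.9$, Lemma 1(i) below shows that, at small penalties, $\hat w\cdot B>|\hat w_Z|$ with probability above $0.98$. This event must include the single point of family 0. The classifier is then always wrong on the negative of that point, which is family 1 with $p$ set to zero.

## 4 Discussion

The thresholds measure how accurately pooled data must be balanced. Exact balance, $\bar\rho=0$, forces $\hat w=0$ by Jensen's inequality. For fixed $m\ge2$, approximate balance guarantees against a transition only at accuracy of order $k^{-(m-1)}$. Rare families cause this sensitivity: if all weights are bounded below, accuracy of order $1/k$ suffices.

The results concern the population objective and the worst case over penalties. The chain uses small penalties, and a lower bound on $\lambda$ would change the threshold. The two sides of Theorem 2 differ by a factor $m^{O(m)}$. They determine the leading exponent when $m=k^{o(1)}$, but we leave it open when $m=k^c$ with $0<c<1$.

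## 5 Conclusion

With a deterministic invariant coordinate, average shortcut correlation below $1/k$ protects ridge-logistic ERM against every family structure. With a noisy one, the corresponding level is of order $k^{-(m-1)}$. An explicit chain of $m$ families shows that this order cannot be improved and that crossing it can cause complete held-out failure.

## A Proofs for the Main Theorems

Write $\sigma(t)=(1+e^{-t})^{-1}$ and $x_\pm=\max(\pm x,0)$. Vector inequalities and the minimum $w\wedge t$ are coordinatewise.

**Proof of Theorem 1.** Put $\omega=\sigma(-\hat w_Z-\hat w\cdot B)$. Stationarity gives $\lambda\hat w_Z=\mathbb E\omega>0$ and $\lambda\hat w=\mathbb E[\omega B]$. Hence
$$v:=\hat w/\hat w_Z=\mathbb E[\omega B]/\mathbb E\omega .$$
Since $\omega$ is a decreasing function of $v\cdot B$, the two have nonpositive covariance. Therefore $\|v\|_2^2\le v\cdot\bar\rho$, and
$$\|v\|_1\le\sqrt k\,\|v\|_2\le\sqrt k\,\|\bar\rho\|_2\le k\|\bar\rho\|_\infty .$$

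For sharpness, give the families $\pm\mathbf 1$ weights $(1\pm\varepsilon)/2$, where $1/k<\varepsilon<1$. As $\lambda\to\infty$ the minimizer tends to zero, so $v\to\varepsilon\mathbf 1$ and $|v\cdot B|\to k\varepsilon>1$. Thus $D_\lambda=1$ for large $\lambda$. ∎

The noisy results use the following link between ERM and the hinge advantage.

**Lemma 1.** *Let $0<\gamma<1$.*

*(i) If $\Delta\ge1-\zeta$ with $0<\zeta<1$, then for all sufficiently small $\lambda$,*
$$\mathbb P(\hat w\cdot B\le|\hat w_Z|)\le6\sqrt\zeta/(1-\gamma).$$

*(ii) Always $\hat w_Z>0$. There is a constant $C_\gamma$ such that, for every mixture and every $\lambda$,*
$$D_\lambda\le C_\gamma\Delta\qquad\text{or}\qquad\|\hat w\|_2\le(20/\gamma)\|\bar\rho\|_2\,\hat w_Z .$$

*Proof.* (i) For $s>0$ we have $\ell(sx)\le e^{-s}+s(1-x)_+$. Let $w$ attain $\Delta$ and take $s=\log(1/\zeta)$. The point $(0,sw)$ has logistic loss at most $\zeta(1+\log(1/\zeta))<2\sqrt\zeta$. For small $\lambda$, the minimizer therefore has loss at most $2\sqrt\zeta$.

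If $\hat w\cdot B\le|\hat w_Z|$, one value of $A$ makes the margin nonpositive. That value has probability at least $(1-\gamma)/2$ and costs at least $\log2$. The claim follows because $4/\log2<6$.

(ii) Write $z=\hat w_Z$, $X=\hat w\cdot B$ and $F(t)=\mathbb E[A\sigma(-tA-X)]$. Then $-1/4\le F'\le0$ and $F(0)=\gamma\,\mathbb E\sigma(-X)>0$. Stationarity gives $\lambda z=F(z)$, so
$$z\ge\frac{\gamma\,\mathbb E\sigma(-X)}{\lambda+1/4}>0.\tag{1}$$

We may assume $\Delta\le1/2$ by taking $C_\gamma\ge2$. Rescaling in the definition of $\Delta$ gives $\mathbb E\min(X,t)\le t\Delta$ for all $t>0$. Comparison with the zero vector then yields
$$\log2\ge\tfrac{1-\gamma}2\,\mathbb E(z-X)_+\ge\tfrac{1-\gamma}2\,z(1-\Delta).$$
Hence $z\le3/(1-\gamma)$.

The function $\phi(x)=\mathbb E\,\ell(zA+x)$ is positive, decreasing and strictly convex. Put
$$s=\phi(0)/|\phi'(0)|,\qquad g(x)=\phi(x)/\phi(0)-(1-x/s)_+ .$$
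Then $g(0)=0$ and $g>0$ elsewhere. Comparing the minimizer with $(z,0)$ gives
$$\phi(0)\,\mathbb Eg(X)+\tfrac\lambda2\|\hat w\|_2^2\le\phi(0)\,\mathbb E\min(X/s,1).$$
The right side is at most $\phi(0)\Delta$. It is also at most $|\phi'(0)|\,\mathbb EX\le\|\hat w\|_2\|\bar\rho\|_2$. Consequently
$$\mathbb Eg(X)\le\Delta,\qquad\mathbb E\min(X,s)\ge0,\qquad\|\hat w\|_2\le2\|\bar\rho\|_2/\lambda.\tag{2}$$

The middle inequality gives
$$s\,\mathbb P(X>2s)\le\mathbb E\min(X,2s)-\mathbb E\min(X,s)\le2s\Delta.$$
On $(-\infty,-\gamma/10]\cup[\gamma/10,2s]$, the function $g$ has a positive lower bound depending only on $\gamma$. Indeed, $g$ is nonincreasing on $(-\infty,0]$, both $g$ and $s$ depend continuously on $z$, and $z$ lies in the compact interval $[0,3/(1-\gamma)]$. Thus
$$\mathbb P(|X|>\gamma/10)\le C'_\gamma\Delta .$$

Taking $C_\gamma\ge2C'_\gamma$, we may assume $C'_\gamma\Delta\le1/2$. Then $\mathbb E\sigma(-X)\ge1/8$, and (1) gives $z\ge\gamma/(8\lambda+2)$. If $\lambda\le1$, then $z\ge\gamma/10$ and $D_\lambda\le C'_\gamma\Delta$. If $\lambda>1$, then $z\ge\gamma/(10\lambda)$, and (2) gives the second alternative. ∎

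**Proof of Theorem 3.** Put
$$\zeta=\bigl((1-\gamma)\xi/6\bigr)^2,\qquad\Lambda=8\log(3^m/\zeta),\qquad n=\Bigl\lfloor\frac{k-1}{m-1}\Bigr\rfloor .$$
Then $\Lambda=O_{\gamma,\xi}(m)$. For large $C$, the condition $k\ge Cm^2$ implies $n\ge2\Lambda$ and $n\ge k/(2m)$. Choose any $p_1,\dots,p_{m-1}\in[\Lambda/n,1/2]$.

*Families.* Index them by $e=0,\dots,m-1$. The anchor shortcut is $B_0=(-1)^e$. There are blocks $j=1,\dots,m-1$ of $n$ shortcuts each, and all remaining shortcuts copy the anchor. A coordinate of block $j$ takes the default value $(-1)^{e+j+1}$, with two exceptions:

- In family $j$, it changes from $-1$ to $+1$ independently with probability $p_j$.
- In family $j+1$, if that family exists, it changes from $+1$ to $-1$.

*Weights.* Set $\alpha_{j+1}=p_j\alpha_j$ for $1\le j\le m-2$. Choose $\alpha_1$ and $\alpha_0$ so that the odd and the even families each have total weight $1/2$. Since $p_j\le1/2$, we have $3/8\le\alpha_1\le1/2$ and $\alpha_0\ge1/4$.

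The anchor and the default values average to zero. Block $j<m-1$ has mean $2p_j\alpha_j-2\alpha_{j+1}=0$. The last block has positive mean, and
$$\|\bar\rho\|_\infty=2p_{m-1}\alpha_{m-1}\le p_1\cdots p_{m-1}.\tag{3}$$

*Hinge loss.* Define the linear forms
$$N_j=\tfrac12\sum_{i\in\text{block }j}\bigl(B_i+(-1)^jB_0\bigr).$$
Then $N_j\sim\mathrm{Bin}(n,p_j)$ in family $j$, $N_j=-n$ in family $j+1$, and $N_j=0$ elsewhere. Set
$$\theta_0=0,\qquad\kappa_j=2+n\theta_{j-1},\qquad\theta_j=\frac{2\kappa_j}{np_j},\qquad X=B_0+\sum_{j=1}^{m-1}\theta_jN_j .$$
In family $0$ we have $X=1$. In family $j\ge1$ we have $X\ge1-\kappa_j+\theta_jN_j$, so
$$(1-X)_+\le\kappa_j\,\mathbf 1\{N_j<np_j/2\}.$$
By Chernoff's bound, this event has probability at most $e^{-\Lambda/8}$. Also $\kappa_{j+1}=2+2\kappa_j/p_j\le3\kappa_j/p_j$, which gives $\alpha_j\kappa_j\le3^{j-1}$. Hence $\mathbb E(1-X)_+\le3^me^{-\Lambda/8}=\zeta$.

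*The learned classifier.* By Lemma 1(i), for small $\lambda$ we have $\hat w\cdot B>|\hat w_Z|$ with probability at least $1-\xi$. This proves property 1. Family $0$ is a point mass of weight greater than $\xi$, so $\hat w\cdot\rho_0>|\hat w_Z|$. The held-out family $-\rho_0$ therefore has error $1$. It differs from $\rho_1$ by at most $2p_1$ in each coordinate. Taking every $p_j=\Lambda/n\le2m\Lambda/k$ and using (3) completes the proof. ∎

Theorem 4 needs two lemmas. The first describes one product distribution at a suitably chosen weight scale. Separating large and small weights is familiar from the critical-index method (Servedio, 2007). Here the scale is selected by the hinge loss, so that it works for arbitrary biases.

**Lemma 2.** *Let $B$ have independent sign coordinates with mean $\rho$. Let $w\ge0$, $\,h=\mathbb E(1-w\cdot B)_+$, $\,0<\eta\le1$ and $L\ge24/\eta^2$. There exist $t,\beta\ge0$, $\,c\in\{-1,+1\}^k$ and $d\in[-1,1]^k$, with $c+d\in[-1,1]^k$, such that:*

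*(a) $\rho\cdot u\ge(c+d)\cdot u-\beta$ whenever $0\le u\le w$;*

*(b) $d_i\ge0$ whenever $w_i>t$;*

*(c) the number $b=\min\{c\cdot w+d\cdot(w\wedge t)-t/L,\ 1\}$ satisfies $b-\beta\ge1-(1+\eta)h$.*

*Proof.* Let $c_i$ be a most likely value of $B_i$. Call the event $B_i\ne c_i$ a *flip*, and let $p_i\le1/2$ be its probability. For $t\ge0$, put $H_t^\pm=\{i:w_i>t,\ c_i=\pm1\}$ and
$$\beta=\sum_{i\in H_t^+}2p_iw_i,\qquad d_i=\begin{cases}0,&i\in H_t^+,\\ \rho_i-c_i,&\text{otherwise.}\end{cases}$$
The range conditions, (a) and (b) hold for every $t$. To choose $t$, define
$$W_t=w\cdot B-1-\sum_{i\in H_t^-}(w_i-t)(B_i+1),\qquad G(t)=\mathbb EW_t+(1+\eta)h .$$
A flip in $H_t^-$ raises $W_t$ by exactly $2t$. The function $G$ is continuous and bounded. Since $\mathbb EW_t=c\cdot w+d\cdot(w\wedge t)-\beta-1$, property (c) is equivalent to
$$G(t)\ge t/L\qquad\text{and}\qquad\beta\le(1+\eta)h.\tag{4}$$

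We use one elementary fact. If $U$ takes values in $\{0\}\cup[s,\infty)$ with $s>0$, and $U'$ is independent of $U$, then
$$\mathbb E|U+U'|\ge s\min\{\mathbb P(U=0),\mathbb P(U\ne0)\}.\tag{5}$$
It follows by conditioning on $U'$ and using $|x|+(s+x)_+\ge s$.

*Step 1: a range of admissible scales.* Let $t_0$ be the least $t\ge0$ for which $H_t^-$ contains a flip with probability at most $\eta/3$. Write $h_t=\mathbb E(W_t)_-$ and $v_t=\mathbb E|W_t|$.

For $t\ge t_0$, let $W^\circ$ be $w\cdot B-1$ with the coordinates in $H_t^-$ set to $-1$. Then $W^\circ\le W_t$. Moreover, $W^\circ$ is independent of those coordinates and equals $w\cdot B-1$ when none of them flips. Thus $h\ge(1-\eta/3)\,\mathbb E(W^\circ)_-\ge(1-\eta/3)h_t$. It follows that
$$(1+\eta)h\ge(1+\eta/3)h_t,\qquad G(t)\ge\eta v_t/3\qquad(t\ge t_0).\tag{6}$$

*Step 2: choosing the scale.* We claim $v_{t_0}\ge2\eta t_0/3$. This is trivial if $t_0=0$. Otherwise, the set $\{i:c_i=-1,\ w_i\ge t_0\}$ contains a flip with probability greater than $\eta/3$. Take a minimal subset with this property. It contains no flip with probability at least $(1-\eta/3)/2\ge\eta/3$. Each of its flips adds $2t_0$ to $W_{t_0}$, so (5) proves the claim.

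By (6), $G(t_0)\ge2\eta^2t_0/9\ge t_0/L$. Hence some $t\ge t_0$ satisfies $G(t)=t/L$. Fix this $t$. The first part of (4) holds, and (6) gives
$$v_t\le3t/(\eta L)\le\eta t/8 .$$

*Step 3: bounding $\beta$.* Applying (5) to $-W_t$ shows that $2p_iw_i\le v_t$ for each $i\in H_t^+$. Suppose that $\beta>(1+\eta/3)h_t$. Take a minimal $I\subseteq H_t^+$ with
$$y:=\sum_{i\in I}2p_iw_i>(1+\eta/3)h_t .$$
By minimality, $0<y\le\frac43h_t+v_t\le3v_t$. In particular, $t>0$.

The variable $V=\sum_{i\in I}w_i(1-B_i)$ has mean $y$ and is either zero or greater than $2t$. Thus $\mathbb P(V>0)\le y/(2t)$. The variable $W_t+V$ is independent of $V$ and has mean at most $4v_t$. Therefore
$$h_t\ge\mathbb E[-W_t\mathbf 1\{V>0\}]=y-\mathbb P(V>0)\,\mathbb E[W_t+V]\ge y\Bigl(1-\frac{2v_t}t\Bigr)\ge y\Bigl(1-\frac\eta4\Bigr).$$
The last quantity exceeds $h_t$, because $(1+\eta/3)(1-\eta/4)\ge1$. This contradiction and (6) prove the second part of (4). ∎

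The second lemma is a standard determinant estimate in the manner of Hoffman (1952).

**Lemma 3.** *Let $K$ be a positive integer. Suppose that all entries of $R\in[-1,1]^{m\times k}$ lie in $K^{-1}\mathbb Z$, and that all but at most $r$ rows are integral. Suppose the system $0\le y\le\bar y$, $\,Ry\ge q$ is feasible and $q\le Q\mathbf 1$ with $Q\ge0$. Then it has a solution with $\|y\|_1\le Q\,m^{m/2+1}K^r$.*

*Proof.* By linear programming duality, the least value of $\|y\|_1$ is
$$\max_{\pi\ge0}\Bigl[q\cdot\pi-\sum_i\bar y_i\bigl((R^\top\pi)_i-1\bigr)_+\Bigr].$$
The hyperplanes $(R^\top\pi)_i=1$ cut the orthant into pointed polyhedra, and the objective is affine on each. So the maximum is attained at a vertex $\pi$. If its support $J$ is nonempty, then $R_{J,I}^\top\pi_J=\mathbf 1$ for some invertible square submatrix $R_{J,I}$. Its determinant has absolute value at least $K^{-r}$. Cramer's rule and Hadamard's inequality give $\pi_e\le m^{m/2}K^r$ for every $e$. The maximum is at most $Q\sum_e\pi_e$. ∎

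**Proof of Theorem 4.** Let $w$ attain $\Delta$. After changing signs of coordinates, assume $w\ge0$. Apply Lemma 2 to each component $e$ with $\eta=\delta/2$, obtaining $t_e,\beta_e,c_e,d_e,b_e$. The component hinge losses average to at most $1-\delta$, so
$$\sum_e\alpha_e(b_e-\beta_e)\ge1-(1+\delta/2)(1-\delta)\ge\delta/2.\tag{7}$$

Call $e$ *heavy* if $\alpha_e\ge a$, and *light* otherwise. Put $K=Lk$ and $T=\max(\{1\}\cup\{t_e:e\text{ heavy}\})$. We seek a short vector $u$ in the box $w\wedge T\le u\le w$, subject to one constraint per component.

*Light components.* Let $\tilde d_e=\lfloor Kd_e\rfloor/K$ and $R_e=c_e+\tilde d_e$. Require
$$R_e\cdot u\ge b_e .$$
The vector $u=w$ satisfies this, since (b) gives
$$\tilde d_e\cdot w\ge\tilde d_e\cdot(w\wedge t_e)\ge d_e\cdot(w\wedge t_e)-t_e/L .$$
By (a), the constraint implies $\rho_e\cdot u\ge b_e-\beta_e$.

*Heavy components.* Let $R_e=c_e$. Require
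$$R_e\cdot u+d_e\cdot(w\wedge t_e)\ge b_e+t_e/L .$$
Again $u=w$ satisfies this. In the box, $u_i=w_i$ when $w_i\le t_e$. When $w_i>t_e$, we have $u_i\ge t_e$ and $d_{ei}\ge0$. Thus $d_e\cdot u\ge d_e\cdot(w\wedge t_e)$. By (a), the constraint implies $\rho_e\cdot u\ge b_e-\beta_e+t_e/L$.

By (7) and $\delta/2\ge1/L$, every feasible $u$ therefore satisfies
$$\bar\rho\cdot u\ge\frac\delta2+\sum_{e\text{ heavy}}\frac{\alpha_et_e}L\ge\frac{aT}L .$$

Now write $u=w\wedge T+y$. The constraints become $0\le y\le w-w\wedge T$ and $Ry\ge q$, where
$$q_e\le1+T/L+2kT\le4kT .$$
Lemma 3 supplies a feasible $u$ with $\|u\|_1\le5kT\,m^{m/2+1}K^r$. The theorem follows from $\bar\rho\cdot u\le\|\bar\rho\|_\infty\|u\|_1$. ∎

The exponent $m-1$ will come from having two heavy families. The next lemma covers the case of a single dominant family.

**Lemma 4.** *If some family has weight at least $4/5$, then $\Delta\le12\|\bar\rho\|_2$.*

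*Proof.* We may assume $\Delta>0$ and $\|\bar\rho\|_\infty\le1/5$. The dominant family then has all correlations in $[-1/2,1/2]$. It can be sampled by placing each coordinate in a set $I$ independently with probability $1/2$, using fair signs on $I$, and using signs of doubled mean off $I$.

Let $w$ attain $\Delta$ and put $X=w\cdot B$. For independent fair signs $\epsilon_i$ and any $x$, symmetry and Khinchin's inequality (Szarek, 1976) give
$$\mathbb E\Bigl|x+\sum_{i\in I}w_i\epsilon_i\Bigr|\ge\mathbb E\Bigl|\sum_{i\in I}w_i\epsilon_i\Bigr|\ge\|w_I\|_2/\sqrt2 .$$
Jensen's inequality gives $\mathbb E\|w_I\|_2\ge\|w\|_2/2$. Under the mixture, it follows that $\mathbb E|X|\ge\|w\|_2/4$. On the other hand, $\mathbb EX\ge\Delta$ and $\mathbb EX_-\le1$, so
$$\mathbb E|X|\le\mathbb EX+2\le3\,\mathbb EX/\Delta\le3\|w\|_2\|\bar\rho\|_2/\Delta .$$
Since $w\neq0$, the lemma follows. ∎

**Proof of Theorem 2.** *Lower bounds.* Suppose $D_\lambda\ge1/2$. The second alternative of Lemma 1(ii) implies $\|\hat w\|_1\le(20/\gamma)k\|\bar\rho\|_\infty\hat w_Z$. Together with $D_\lambda>0$, this forces $\|\bar\rho\|_\infty>\gamma/(20k)$, which is enough for both lower bounds.

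Otherwise $\Delta\ge\delta:=1/(2C_\gamma)$. If some family has weight at least $4/5$, Lemma 4 gives $\|\bar\rho\|_\infty\ge\delta/(12\sqrt k)$, which is again enough. If not, two families have weight at least $1/(5m)$. Theorem 4 with $r=m-2$ then gives
$$\|\bar\rho\|_\infty\ge\frac1{25\,m^{m/2+2}(Lk)^{m-1}}\ge(C\sqrt m\,k)^{-(m-1)}.$$
If all weights are at least $a>0$, Theorem 4 with $r=0$ also gives $\|\bar\rho\|_\infty\ge a/(5m^{m/2+1}Lk)$.

*Upper bounds.* The single family $\rho=\mathbf 1$ has $\Delta=1$, so Lemma 1(i) gives $\tau_\gamma(k,m,a)\le1$. This covers $k<Cm^2$. For larger $k$, Theorem 3 with $\xi=1/5$ gives the bound on $\tau_\gamma(k,m)$.

It remains to respect the weight floor. If $m=2$ or $a\ge2^{-m}$, use the two-family chain. Its weights are both $1/2$ and its correlations are $O(1/k)$. Otherwise use the $m$-family chain with
$$p_1=\dots=p_{m-2}=\max\{\Lambda/n,\ (4a)^{1/(m-2)}\}\le\tfrac12,\qquad p_{m-1}=\Lambda/n .$$
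All weights are at least $a$, because $\alpha_0\ge1/4$ and $\alpha_1\ge\dots\ge\alpha_{m-1}\ge\frac38\cdot4a$. By (3),
$$\|\bar\rho\|_\infty\le\max\{(\Lambda/n)^{m-1},\ 4a\Lambda/n\},$$
which has the required order. ∎

## B Supplementary Endpoint Results

Fix $0<\gamma<1$. The examples in this appendix are direct adaptations of known constructions.

**One family.** Lemma 4 gives $\Delta\le12\|\bar\rho\|_2$. Independence gives $\mathbb E(\hat w\cdot B)^2\le\|\hat w\|_2^2(1+\|\bar\rho\|_2^2)$. In the second alternative of Lemma 1(ii), Markov's inequality therefore yields
$$D_\lambda\le(20/\gamma)^2\|\bar\rho\|_2^2(1+\|\bar\rho\|_2^2).$$
Since $D_\lambda\le1$, both alternatives give $D_\lambda=O_\gamma(\|\bar\rho\|_2)$.

Conversely, we follow the averaging example of Tsipras et al. (2019). Fix a small $\zeta=\zeta(\gamma)$ and let $k\ge\zeta^{-2}$. Give every shortcut correlation $1/(\zeta\sqrt k)$. The score $\zeta k^{-1/2}\sum_iB_i$ has mean $1$ and variance at most $\zeta^2$, so its hinge loss is at most $\zeta$. Lemma 1(i) gives a transition. Hence $\tau_\gamma(k,1)=\Theta(k^{-1/2})$.

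**Many families.** The maximum defining $\Delta$ is attained at a vertex of the arrangement of hyperplanes $w\cdot b=1$, $\,b\in\{-1,+1\}^k$. Cramer's rule and Hadamard's inequality give $\|w\|_\infty\le k^{k/2}$ there. Thus $\Delta\le w\cdot\bar\rho\le k^{k/2+1}\|\bar\rho\|_\infty$. By Lemma 1(ii), $\tau_\gamma(k,m)=\Omega_\gamma(k^{-k/2-1})$ for every $m$.

Alon and Vũ (1997) prove that the largest possible absolute entry of the inverse of an invertible $s\times s$ zero-one matrix is $s^{(1/2+o(1))s}$. Put $s=\min\{m,k\}$, and take an extremal matrix $M$ of order $s-1$. The sign matrix
$$\widetilde M=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2M\end{pmatrix}$$
is invertible, and its inverse has lower right block $-M^{-1}/2$. So some row $y$ of $\widetilde M^{-1}$ has $\|y\|_1\ge s^{(1/2-o(1))s}$.

For each $e$ with $y_e\ne0$, use the point-mass family $\operatorname{sign}(y_e)\widetilde M_e$ with weight $|y_e|/\|y\|_1$, where $\widetilde M_e$ is row $e$. Pad to $k$ shortcuts by copying a coordinate. Then $\|\bar\rho\|_\infty=1/\|y\|_1$. The family vectors are linearly independent, so $\Delta=1$. Lemma 1(i) gives
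$$\tau_\gamma(k,m)\le s^{-(1/2-o(1))s}.\tag{8}$$
In particular, $\tau_\gamma(k,m)=k^{-(1/2+o(1))k}$ for $m\ge k$.

**Uniform order.** Let $k$ be large. The case $m=1$ is settled above. Theorem 2 for $2\le m\le k^{1/4}$ and (8) for larger $m$ give $\tau_\gamma(k,m)\le k^{-\Omega(\min\{m,k\})}$. Theorem 2 for $2\le m\le k$ and the vertex bound for larger $m$ give $\tau_\gamma(k,m)\ge k^{-O(\min\{m,k\})}$.
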